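\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\id}{\mathrm{id}}
\newcommand{\x}{\bm{x}}
\newcommand{\Kt}{\widetilde{\mathcal K}}

\begin{document}

\title{Idle Qubits Set the Exact Limit of Quantum Kernels under Local Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under global depolarizing noise, every encoding circuit gives a quantum kernel with the same peak value. Under local noise the peak depends on the circuit, and we ask how high a well-designed encoding can keep it. We prove that no circuit does better than leaving the qubits idle. For $N$ qubits and $L$ arbitrary unitary layers, each followed by single-qubit depolarizing noise of rate $\tilde p$, the largest possible kernel value is exactly $[(1+(1-\tilde p)^{2L})/2]^N$. More generally, idling minimizes every R\'enyi entropy of order at least one. The proof rests on a new multiplicativity theorem: the Schatten $u\to v$ norm is multiplicative for a unital qubit channel tensored with any completely positive map, for all $1\le u\le v\le\infty$. This was previously known for $u=1$, for $u=v$, and for $u\le2\le v$. As consequences, we obtain matching bounds on the prediction concentration of kernel ridge regression, a closed formula for the critical depth at every sample size, and the optimal number of measurement shots up to a constant factor.
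\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A quantum kernel method encodes each input into a state of $N$ qubits, estimates the overlaps between these states on a quantum device, and passes them to a classical learner \cite{Havlicek,Schuld}. Noise pushes all overlaps towards $2^{-N}$. The learner can use only what is left of the deviation from this constant.

Wang, Qi, Wang, Liu and Dong \cite{Source} quantified the effect on predictions. They measured the distance between the hypothesis learned from a noisy kernel and the hypothesis learned from the constant kernel. For global depolarizing noise of rate $\tilde p$ and $n$ training samples, they showed that the two merge once the depth passes about $\log_{(1-\tilde p)^{-2}}n$. They chose the global model as the mildest one: a global layer leaves the state untouched with probability $1-\tilde p$, whereas independent noise on each qubit does so with probability $(1-\tilde p)^N$.

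This comparison leaves the gates out of account. Global noise commutes with every unitary, so the encoding cannot influence the loss. Local noise does not commute with entangling gates. Between two noise layers, a circuit may encode and decode, or may push the accumulated entropy into a few qubits to keep the others clean. This raises the question: \textit{Which encoding retains the largest kernel under local noise, and where does the demarcation line of Ref.~\cite{Source} lie for that encoding?} We answer it exactly, for every width, depth and noise rate.

\subsection{Related work}

Kernels under global depolarizing noise were studied in Refs.~\cite{WangDu,Source}. Concentration bounds for kernels under local noise were given by Thanasilp \textit{et al.}~\cite{Thanasilp} and Mele \textit{et al.}~\cite{Mele}.

The largest kernel value is the purity of a noisy circuit output. Bounds on the entropy of such outputs go back to Aharonov \textit{et al.}~\cite{ABIN}, and purity bounds appear in Refs.~\cite{Mishra,Shao}. Put $p=1-(1-\tilde p)^{2L}$. At fixed depth, the best bound we know is that of Shao \textit{et al.}~\cite[Lemma 9]{Shao},
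\begin{equation}\label{shao}
\Tr\rho^2\le 2^{-Np/(2-p)},
\end{equation}
which is obtained by applying hypercontractivity layer by layer. For random circuits, the \emph{average} purity was compared with that of a circuit of single-qubit gates in Ref.~\cite[Proposition C.1]{RCS}. For the von Neumann entropy, the optimality of idling follows by iterating the quantum Mrs.~Gerber's lemma of Beigi and Mehrabi \cite{BM}. That result does not determine the purity, because a state with entropy linear in $N$ can have purity of order one.

For a unital qubit channel tensored with an arbitrary completely positive map, King proved multiplicativity of the $1\to v$ norm \cite{King02} and, later, of the $u\to v$ norm for $u\le2\le v$ \cite{King14}. Fang \cite[Proposition B.1]{Fang} recently proved multiplicativity for depolarizing channels in every dimension, again for $u\le2\le v$. For $u\ge v$, multiplicativity holds for all completely positive maps \cite{DJKR}. For other exponents, the norms of tensor powers of the qubit depolarizing channel are known in the hypercontractive regime, where the identity is an optimal input \cite{King14}; see Ref.~\cite{Beigi} for a refinement of that inequality. Our question requires exponents on the same side of $2$ and outside that regime.

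We use several existing ideas. Letting the exponent vary along the evolution is the method of Gross \cite{Gross}. Carlen and Loss \cite{CL} used it to show that an incompressible flow cannot worsen the sharp smoothing bounds of the heat equation, which is a classical analogue of our question; see Ref.~\cite{PS} for related inequalities on the Boolean cube. Splitting a unital qubit channel into dephasing channels adapted to the input is due to King \cite{King02}. Our integral formula for $\Tr Y^v$ is an analogue of Frenkel's formula for the relative entropy \cite{Frenkel}, and the eigenvalue counting in its proof is also used for that formula in Ref.~\cite{YG}. Finally, we rely on Hein\"avaara's tracial joint spectral measure \cite{Heinavaara}, which Zhang \cite{Zhang} has also applied to block matrices.

\subsection{Our Contributions}

We prove three results.

First, unital qubit channels have multiplicative $u\to v$ norms in the two remaining ranges, $1<u<v<2$ and $2<u<v<\infty$. Together with Refs.~\cite{King02,King14,DJKR}, this settles their multiplicativity for every pair of exponents.

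Second, no unitary circuit keeps any Schatten norm of its output above that of idle qubits. The gates may act on all $N$ qubits at once. In particular, Eq.~(\ref{shao}) improves to $\Tr\rho^2\le(1-p/2)^N$. The new bound is attained, and it is exponentially smaller in $N$ for every fixed $0<p<1$.

Third, we determine the worst-case value of the figure of merit of Ref.~\cite{Source} under local noise, up to absolute constants. The resulting critical depths are listed in Table~\ref{phase}. Beyond them every encoding fails, and below them an explicit encoding learns an explicit task.

\begin{table}[h]
\caption{\label{phase}Depth at which kernel ridge regression fails, as $N\to\infty$ with the noise rate $\tilde p$ and the regularization parameter fixed. Here $\beta=(1-\tilde p)^{-2}$.}
\begin{ruledtabular}
\begin{tabular}{lll}
Sample size $n$ & Global noise \cite{Source} & Local noise, best encoding\\ \hline
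$e^{o(N)}$ & $\log_\beta n$ & $o(1)$\\
$q^N$, $1<q<2$ & $N\log_\beta q$ & $\log_\beta\frac{q}{2-q}+o(1)$\\
$2^N$ & $N\log_\beta2$ & $\log_\beta N+O(1)$\\
$q^N$, $q>2$ & $N\log_\beta q$ & $N\log_\beta\frac q2+\log_\beta N+O(1)$
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{prelim} sets up the model, Section~\ref{main} states the theorems, and Section~\ref{examples} evaluates them in examples. Section~\ref{conclusion} discusses their scope. All proofs are in the appendices.

\section{\label{prelim}Preliminaries and Framework}

All Hilbert spaces are finite dimensional. We write $\|A\|_u=(\Tr|A|^u)^{1/u}$, so that $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. The positive part of a Hermitian matrix $H$ is $H_+$, and $\Ad_U(A)=UAU^\dagger$. The Pauli matrices are $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$, and
\[
\tau_r=\tfrac12(I+r\sigma_3),\qquad 0\le r\le1 .
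\]
For a completely positive map $\Omega$, let
\[
\|\Omega\|_{u\to v}=\max_{Y\succeq0,\;Y\ne0}\frac{\|\Omega(Y)\|_v}{\|Y\|_u}.
\]
Allowing arbitrary matrices $Y$ gives the same value \cite{Watrous,Audenaert}.

\subsection{Kernel methods}

Let $S=\{(\x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times[-1,1]$. For a positive semidefinite kernel $\mathcal K$ with Gram matrix $K$, and a regularization parameter $\lambda>0$, kernel ridge regression returns
\begin{equation}\label{krr}
f(\x)=\sum_{i,j=1}^n\mathcal K(\x,\x_i)\left[(K+\lambda I)^{-1}\right]_{ij}y_j,
\qquad h(\x)=\min\{1,\max\{-1,f(\x)\}\}.
\end{equation}

\subsection{Quantum kernel methods}

Put $D=2^N$ and $P_0=(|0\rangle\langle0|)^{\otimes N}$. An \emph{encoding} of depth $L\ge1$ is a list of $N$-qubit unitaries $U_1(\x),\dots,U_L(\x)$. We make no assumption on their locality, their complexity, or their dependence on $\x$. Applying them in order to $P_0$ gives a pure state $\rho(\x)$, and the ideal kernel is $\Tr[\rho(\x)\rho(\x')]$.

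\subsection{Noisy quantum kernels}

A unital qubit channel $\Phi$ acts on Bloch vectors by a real $3\times3$ matrix. We call the largest singular value of this matrix the \emph{contraction} of $\Phi$. The depolarizing channel $\rho\mapsto(1-\tilde p)\rho+\tilde pI/2$ has contraction $1-\tilde p$.

Fix $0<\tilde p<1$ and noise layers $\mathcal N_1,\dots,\mathcal N_L$, each a tensor product of $N$ unital qubit channels of contraction $1-\tilde p$. This covers local depolarizing and Pauli noise. The noisy encoding and its output state are
\[
\mathcal E_{\x}=\mathcal N_L\circ\Ad_{U_L(\x)}\circ\cdots\circ\mathcal N_1\circ\Ad_{U_1(\x)},
\qquad\tilde\rho(\x)=\mathcal E_{\x}(P_0).
\]
Running $\mathcal E_{\x}$ followed by the mirror image of $\mathcal E_{\x'}$ uses $2L$ noise layers and measures
\begin{equation}\label{kernel}
\Kt(\x,\x')=\Tr\left[P_0\,\mathcal E_{\x'}^\dagger\mathcal E_{\x}(P_0)\right]=\Tr[\tilde\rho(\x)\tilde\rho(\x')].
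\end{equation}
One \emph{shot} is a Bernoulli variable with this mean.

Let $\tilde h$ be the hypothesis (\ref{krr}) for $\Kt$. The constant kernel $1/D$ gives the constant hypothesis
\[
\bar h=\frac1{D\lambda+n}\sum_{i=1}^ny_i .
\]
We keep the accumulated rate $p$ of Ref.~\cite{Source} and introduce one more parameter:
\begin{equation}\label{signal}
p=1-(1-\tilde p)^{2L},\qquad s=\left(1-\frac p2\right)^N-\frac1D .
\end{equation}

\section{\label{main}Main Results}

Following Ref.~\cite{Source}, we regard the method as failing when $\mathbb E_{\mathcal D}|\tilde h(\x)-\bar h|$ is small. The first theorem shows that failure of all encodings is governed by the single number $z=ns/\lambda$.

\begin{theorem}\label{kernelth}
Fix $N$, $L$ and the noise layers, and let $z=ns/\lambda$.
\begin{enumerate}
\item[(i)] For every encoding and all $\x,\x'$, we have $|\Kt(\x,\x')-1/D|\le s$. In particular,
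\begin{equation}\label{ceiling}
\Kt(\x,\x')\le\left(\frac{1+(1-\tilde p)^{2L}}2\right)^N .
\end{equation}
\item[(ii)] For every encoding, every sample and every $\x$, we have $|\tilde h(\x)-\bar h|\le2z$.
\item[(iii)] Let $\x$ be uniform on $\{-1,1\}$ and let $y=\x$. There is an encoding made of single-qubit gates that attains Eq.~(\ref{ceiling}) whenever $\x=\x'$. For this encoding, with probability at least $1-2e^{-n/8}$ over the sample,
\[
\mathbb E_{\mathcal D}|\tilde h(\x)-\bar h|\ge\frac z{4+z}
\qquad\text{and}\qquad
\mathbb E_{\mathcal D}|\tilde h(\x)-y|\le\frac4{4+z}.
\]
\end{enumerate}
\end{theorem}

For depolarizing noise, the encoding in (iii) prepares $|0\rangle^{\otimes N}$ or $|1\rangle^{\otimes N}$ and then waits.

Under global noise, the largest deviation of the kernel from $1/D$ is $(1-p)(1-1/D)$, which is at least $s$. In this sense the global model is indeed the milder one. However, the probability $(1-p)^N$ that no local error occurs does not describe what survives. For fixed $0<p<1$, the true value $s$ is exponentially larger.

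\begin{corollary}\label{depth}
Let $\beta=(1-\tilde p)^{-2}$ and
\begin{equation}\label{Lc}
L_c=\log_\beta\frac1{(1+\lambda D/n)^{1/N}-1}.
\end{equation}
If $L\ge L_c$, every encoding satisfies $|\tilde h(\x)-\bar h|\le2\beta^{-(L-L_c)}$ for all samples and all $\x$. If $L\le L_c$, the example of Theorem~\ref{kernelth}(iii) satisfies
\[
\mathbb E_{\mathcal D}|\tilde h(\x)-\bar h|\ge\frac1{1+4\beta^{-(L_c-L)}}
\]
with probability at least $1-2e^{-n/8}$. The asymptotic values of $L_c$ are given in the last column of Table~\ref{phase}.
\end{corollary}

Thus the transition takes place within a number of layers that is bounded independently of $N$ and $n$.

The substance of Theorem~\ref{kernelth} is part (i). It follows from the case $\alpha=2$ of a statement about general noisy circuits.

\begin{theorem}[Idling is optimal]\label{idle}
For $l=1,\dots,L$, let $\mathcal U_l$ be any unital channel on $N$ qubits, and let $\mathcal N_l$ be a tensor product of $N$ unital qubit channels, each of contraction at most $\eta_l\in[0,1]$. Then, for all $0\le r\le1$ and $1\le\alpha\le\infty$,
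\begin{equation}\label{idleeq}
\left\|\mathcal N_L\circ\mathcal U_L\circ\cdots\circ\mathcal N_1\circ\mathcal U_1\left(\tau_r^{\otimes N}\right)\right\|_\alpha
\le\left\|\tau_{r\eta_1\cdots\eta_L}\right\|_\alpha^N .
\end{equation}
If every factor of $\mathcal N_l$ has contraction exactly $\eta_l$, single-qubit rotations attain equality for all $\alpha$ at once. For depolarizing noise, identity gates do.
\end{theorem}

Equivalently, idling minimizes every R\'enyi entropy of order $\alpha>1$, and hence also their limit, the von Neumann entropy. For $r=1$ and $\alpha=\infty$, the theorem says that no output string of a noisy circuit has probability above $[(1+\eta_1\cdots\eta_L)/2]^N$. Applied to $2L$ layers, it shows that Eq.~(\ref{ceiling}) also holds when noise follows each gate layer in both halves of the kernel circuit, as in Ref.~\cite{Source}.

To prove Theorem~\ref{idle}, we assign a different Schatten exponent to each layer. The exponents are chosen so that the idle qubit is an optimal input at every step. We must then show that entangled inputs do no better. Define
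\begin{equation}\label{nu}
\nu_{u,v}(\eta)=\max_{0\le r\le1}\frac{\|\tau_{\eta r}\|_v}{\|\tau_r\|_u}.
\end{equation}

\begin{theorem}[Multiplicativity]\label{mult}
Let $\Phi$ be a unital qubit channel of contraction $\eta$, and let $\Omega$ be any completely positive map. For all $1\le u\le v\le\infty$, we have $\|\Phi\|_{u\to v}=\nu_{u,v}(\eta)$ and
\begin{equation}\label{multeq}
\|\Phi\otimes\Omega\|_{u\to v}=\|\Phi\|_{u\to v}\,\|\Omega\|_{u\to v}.
\end{equation}
\end{theorem}

King's proof for $u\le2\le v$ replaces each block of a $2\times2$ block matrix by its norm. The resulting inequality reverses direction at the exponent $2$, which is why that proof needs the two exponents on opposite sides. We proceed differently. For $1<v<2$, we write the contribution of the off-diagonal blocks $C$ to $\Tr(G+C)^v$ as a positive mixture of the quantities $\Tr(C-\theta G)_+^v$, where $G$ is the block-diagonal part. Each of these is controlled by the norm of $\Omega$. The resulting bound involves only real linear combinations of two Hermitian matrices. Hein\"avaara's theorem replaces them by commuting variables, and Minkowski's inequality finishes the argument.

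One might try to avoid Theorem~\ref{kernelth}(ii) by rescaling the kernel or by letting $\lambda$ shrink. The last theorem gives the cost in measurements of any such procedure.

\begin{theorem}\label{shots}
Let $\zeta=\min\{s,Ds^2\}$. Fix any encoding, sample and test input. Consider any algorithm that takes $M$ shots in total, at adaptively chosen pairs of inputs. Replacing all shots by independent Bernoulli variables of mean $1/D$ changes the distribution of its output by at most $\sqrt{2M\zeta}$ in total variation.

Conversely, in the example of Theorem~\ref{kernelth}(iii), one labeled input and $M$ shots suffice to classify a test input with error probability at most $\frac12e^{-M\zeta/16}$.
\end{theorem}

Hence, for the best encoding, the number of shots needed to extract any information from the device is of order $1/s+1/(Ds^2)$.

\section{\label{examples}Numerical Examples}

The numbers in this section are evaluations of closed formulas.

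The experiment of Ref.~\cite{Source} uses $N=10$, $n=500$, $\tilde p=0.1$ and $\lambda=0.5$, and its demarcation line under global noise lies near $30$ layers. For local noise of the same rate, Eq.~(\ref{Lc}) gives $L_c\approx12.4$, and no choice of encoding can postpone the failure. Table~\ref{numbers} compares kernel values on a larger device. The gap between its last two rows grows linearly with $N$. Indeed, strict convexity gives $(2-p)\log_2(2-p)<2(1-p)$ for $0<p<1$, which is equivalent to $1-p/2<2^{-p/(2-p)}$.

\begin{table}[h]
\caption{\label{numbers}Base-ten logarithm of the largest kernel value for $N=100$ and $\tilde p=0.1$.}
\begin{ruledtabular}
\begin{tabular}{lrrrr}
 & $L=1$ & $L=2$ & $L=5$ & $L=10$\\ \hline
Global noise, exact & $-0.1$ & $-0.2$ & $-0.5$ & $-0.9$\\
Local noise, upper bound (\ref{shao}) & $-3.2$ & $-6.3$ & $-14.5$ & $-23.6$\\
Local noise, exact value (\ref{ceiling}) & $-4.3$ & $-8.2$ & $-17.1$ & $-25.1$
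\end{tabular}
\end{ruledtabular}
\end{table}

A six-qubit example shows that gates can beat idling in other respects, so that Theorem~\ref{idle} cannot be strengthened to majorization. Label the basis by $\bm a\in\{-1,1\}^6$. For small $r$, the idle state $\tau_r^{\otimes6}$ has eigenvalues $(1+r\sum_ja_j+O(r^2))/64$. Sort them in decreasing order and split them into groups of sizes $8,24,24,8$. The totals of $\sum_ja_j$ over these groups are $32,28,-28,-32$. Permute the basis so that the four groups occupy the strings with $a_1+a_2+a_3=3,1,-1,-3$, respectively. Then apply one depolarizing layer of contraction $\eta\in(0,1)$.

Given the string before the noise, the majority of the first three signs after the noise has mean $\frac\eta2(a_1+a_2+a_3)-\frac{\eta^3}2a_1a_2a_3$. The $32$ strings with positive majority therefore carry probability
\[
\frac12+\frac r{64}\left(62\eta-2\eta^3\right)+O(r^2).
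\]
Without the permutation, the $32$ largest eigenvalues sum to $\frac12+\frac r{64}\,60\eta+O(r^2)$, which is smaller.

\section{\label{conclusion}Conclusion}

Under local unital noise, the largest kernel that any encoding can retain is that of unentangled qubits kept along the best-preserved axis of the noise. This determines the critical depth of kernel ridge regression and the cost in shots. The tool behind it is multiplicativity of the norms of unital qubit channels for all exponents.

Our thresholds are sharp for the best encoding, and a particular encoding may fail much earlier. The results do not cover resets, fresh ancillas or non-unital noise, all of which can remove entropy. We leave open whether Theorem~\ref{idle} extends to qudits and to R\'enyi orders below one.

\appendix

\section{Technical Lemmas}

We quote four results from the literature.

\begin{lemma}[Hein\"avaara]\label{tjsm}
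Let $G$ and $C$ be Hermitian matrices of the same size, and let $u>0$. There is a positive measure $\mu$ on $\mathbb R^2$ such that, for all real $a$ and $b$,
\[
\Tr(aG+bC)_+^u=2\int(ag+bc)_+^u\,d\mu(g,c).
\]
\end{lemma}

This is Theorem 1.4 of Ref.~\cite{Heinavaara}, applied to the function $t\mapsto t_+^u$, with the measure multiplied by $u(u+1)/2$.

\begin{lemma}[Lieb \cite{Lieb}]\label{lieb}
For any matrix $V$ and $0<t<1$, the function $(A,B)\mapsto\Tr[A^{1-t}VB^tV^\dagger]$ is jointly concave on positive semidefinite matrices.
\end{lemma}

\begin{lemma}[King, Theorem 3 of Ref.~\cite{King14}]\label{king}
Equation~(\ref{multeq}) holds for every unital qubit channel $\Phi$ and every completely positive map $\Omega$ when $1\le u\le2\le v$.
\end{lemma}

\begin{lemma}[Normal form \cite{KR,King02}]\label{normal}
Up to unitary channels applied before and after it, every unital qubit channel equals $\sum_{k=0}^3m_k\Ad_{\sigma_k}$ for a probability vector $m$.
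\end{lemma}

The entries of $m$ can be permuted at will. Multiplication by a Pauli matrix moves any entry to position $0$, and Clifford conjugations permute the other three.

\section{Proof of Theorem~\ref{mult}}

The value of $\|\Phi\|_{u\to v}$ is immediate. A qubit state with Bloch length $r$ is sent to one with Bloch length at most $\eta r$, with equality along a top singular vector, and $\|\tau_r\|_v$ is nondecreasing in $r$. Product inputs give the inequality ``$\ge$'' in Eq.~(\ref{multeq}).

For the opposite inequality we need four lemmas. In them we assume
\[
1<u\le v<2,\qquad\|\Omega\|_{u\to v}=1,
\]
and we put $\Lambda=\id_2\otimes\Omega$ and $Z=\sigma_3\otimes I$. Block matrices refer to the computational basis of the qubit.

The first lemma says that a noiseless qubit does not increase the norm.

\begin{lemma}\label{spectator}
For every Hermitian $H$, we have $\|\Lambda(H)_+\|_v\le\|H_+\|_u$.
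\end{lemma}

\begin{proof}
Put $Y=H_+$. Since $\Lambda(H)\preceq\Lambda(Y)$, Weyl's monotonicity of eigenvalues gives $\|\Lambda(H)_+\|_v\le\|\Lambda(Y)\|_v$. We may assume $\Lambda(Y)\ne0$. Let $W=Y^v$ and $R=\Lambda(Y)^v/\Tr\Lambda(Y)^v$, so that
\[
\|\Lambda(Y)\|_v=\Tr\left[R^{1-1/v}\Lambda(W^{1/v})\right].
\]
By Lemma~\ref{lieb} and a Kraus decomposition of $\Lambda$, the right side is jointly concave in $(R,W)$. It is unchanged when both matrices are conjugated by $Z$. Hence it does not decrease when both are replaced by their block-diagonal parts. Denote the diagonal blocks by $R_i$ and $W_i$, for $i=0,1$. H\"older's inequality, first for matrices and then for numbers, gives
\[
\|\Lambda(Y)\|_v\le\sum_i\Tr\left[R_i^{1-1/v}\Omega(W_i^{1/v})\right]
\le\sum_i(\Tr R_i)^{1-1/v}\|W_i\|_{u/v}^{1/v}
\le\Big(\sum_i\|W_i\|_{u/v}\Big)^{1/v}.
\]
For $0<t\le1$, the functional $\|\cdot\|_t$ is superadditive on positive semidefinite matrices, because it is homogeneous and $A\mapsto\Tr A^t$ is concave. The block $W_i$ has the same nonzero eigenvalues as $W^{1/2}(|i\rangle\langle i|\otimes I)W^{1/2}$, and these two matrices sum to $W$. Therefore $\sum_i\|W_i\|_{u/v}\le\|W\|_{u/v}=\|Y\|_u^v$.
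\end{proof}

The second lemma is the integral formula. Its weight
\[
w(\theta)=c_v\,\frac{2\theta^{1-v}}{1-\theta^2},\qquad c_v=\frac{\sin(\pi(v-1))}{\pi},
\]
is positive on $(0,1)$ because $1<v<2$.

\begin{lemma}\label{formula}
Let $G+C\succeq0$, where $G$ is block diagonal and $C$ is block off-diagonal. Then
\begin{equation}\label{formulaeq}
\Tr(G+C)^v=\Tr G^v+\int_0^1w(\theta)\Tr(C-\theta G)_+^v\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
For $a\ge0$,
\[
a^v=c_v\int_0^\infty\left[\frac at-\ln\left(1+\frac at\right)\right]vt^{v-1}dt .
\]
Indeed, both sides vanish at $a=0$, and their derivatives agree because $c_v\int_0^\infty\frac a{a+t}t^{v-2}dt=a^{v-1}$. Apply this to the eigenvalues of $G+C$ and of $G$, and use $\Tr C=0$. With $T_t=(G+tI)^{-1/2}C(G+tI)^{-1/2}$, we obtain
\begin{equation}\label{logdet}
\Tr(G+C)^v-\Tr G^v=-c_v\int_0^\infty\ln\det(I+T_t)\,vt^{v-1}dt .
\end{equation}
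We have $I+T_t\succ0$ and $ZT_tZ=-T_t$. The spectrum of $T_t$ is therefore symmetric about zero and contained in $(-1,1)$. Let $k(t,\theta)$ be the number of its eigenvalues that exceed $\theta$. Pairing each positive eigenvalue $\xi$ with $-\xi$ gives
\[
-\ln\det(I+T_t)=-\sum_{\xi>0}\ln(1-\xi^2)=\int_0^1\frac{2\theta}{1-\theta^2}\,k(t,\theta)\,d\theta .
\]
The matrix $T_t-\theta I$ is congruent to $C-\theta G-\theta tI$. By Sylvester's law of inertia, $k(t,\theta)$ is also the number of eigenvalues of $C-\theta G$ that exceed $\theta t$. Hence
\[
\int_0^\infty k(t,\theta)\,vt^{v-1}dt=\theta^{-v}\Tr(C-\theta G)_+^v .
\]
Substituting into Eq.~(\ref{logdet}) and exchanging the two nonnegative integrals proves the claim.
\end{proof}

Taking $G=gI_2$ and $C=c\sigma_1$ gives the scalar identity
\begin{equation}\label{scalar}
(g+c)^v+(g-c)^v=2g^v+\int_0^1w(\theta)(|c|-\theta g)_+^v\,d\theta,\qquad|c|\le g .
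\end{equation}

For $\eta\in[0,1]$ and a unit vector $\bm b\in\mathbb R^3$, define the dephasing channel
\[
\Psi_{\bm b}=(1-\epsilon)\,\id+\epsilon\Ad_{\bm b\cdot\bm\sigma},\qquad\epsilon=\frac{1-\eta}2 .
\]
For $Y\succeq0$, let $Y_{\bm b}=(\langle\bm b|\otimes I)Y(|\bm b\rangle\otimes I)$, where $|\bm b\rangle$ is the qubit state with Bloch vector $\bm b$. We call $\bm b$ \emph{balanced} for $Y$ if $\|Y_{\bm b}\|_u=\|Y_{-\bm b}\|_u$. The third lemma is the central estimate.

\begin{lemma}\label{dephase}
If $\bm b$ is balanced for $Y\succeq0$, then $\|(\Psi_{\bm b}\otimes\Omega)(Y)\|_v\le\nu_{u,v}(\eta)\|Y\|_u$.
\end{lemma}

\begin{proof}
After a rotation of the qubit, we may assume $\bm b\cdot\bm\sigma=\sigma_3$. Write $Y=G+C$, with $G=A\oplus B$ and $C$ block off-diagonal. Then $\|A\|_u=\|B\|_u$. The output is $\Lambda(G)+\eta\Lambda(C)\succeq0$, where $\Lambda(G)=\Omega(A)\oplus\Omega(B)$ and $\Lambda(C)$ is block off-diagonal. Lemmas~\ref{formula} and~\ref{spectator} give
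\begin{align}
\|(\Psi_{\bm b}\otimes\Omega)(Y)\|_v^v
&=\|\Omega(A)\|_v^v+\|\Omega(B)\|_v^v+\int_0^1w(\theta)\,\|\Lambda(\eta C-\theta G)_+\|_v^v\,d\theta\nonumber\\
&\le2\|A\|_u^v+\int_0^1w(\theta)\,\|(\eta C-\theta G)_+\|_u^v\,d\theta .\label{pencil}
\end{align}

Let $\mu$ be the measure of Lemma~\ref{tjsm} for $G$, $C$ and $u$. Both $G+C$ and $G-C=ZYZ$ are positive semidefinite, so $\int(-g\pm c)_+^u\,d\mu=0$. Thus $|c|\le g$ almost everywhere. We discard the origin, which contributes to none of the integrals. Then $\mu$ is $\sigma$-finite, since $\int g^ud\mu<\infty$.

Conjugation by $Z$ shows that $\Tr(aG+bC)_+^u$ is even in $b$. Averaging Lemma~\ref{tjsm} over the two signs of $b$ yields
\begin{align}
\|A\|_u^u&=\tfrac12\Tr G^u=\int g^u\,d\mu,\label{m1}\\
\|(\eta C-\theta G)_+\|_u^u&=\int(\eta|c|-\theta g)_+^u\,d\mu,\label{m2}\\
\|Y\|_u^u&=\int\left[(g+c)^u+(g-c)^u\right]d\mu .\label{m3}
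\end{align}
Equation~(\ref{m1}) uses the balance condition. Equation~(\ref{m2}) uses the fact that at most one of $\pm\eta c-\theta g$ is positive.

Let $\omega$ be the measure on $\{*\}\cup(0,1)$ with mass $2$ at the extra point $*$ and density $w$ on $(0,1)$. Put $F_*(g,c)=g$ and $F_\theta(g,c)=(\eta|c|-\theta g)_+$. By Eqs.~(\ref{pencil})--(\ref{m2}),
\begin{align*}
\|(\Psi_{\bm b}\otimes\Omega)(Y)\|_v^u
&\le\left[\int\left(\int F_\theta^u\,d\mu\right)^{v/u}d\omega(\theta)\right]^{u/v}\\
&\le\int\left(\int F_\theta^v\,d\omega(\theta)\right)^{u/v}d\mu\\
&=\int\left[(g+\eta c)^v+(g-\eta c)^v\right]^{u/v}d\mu\\
&\le\nu_{u,v}(\eta)^u\int\left[(g+c)^u+(g-c)^u\right]d\mu .
\end{align*}
The second line is Minkowski's integral inequality with exponent $v/u\ge1$. The third line is Eq.~(\ref{scalar}), and the fourth is Eq.~(\ref{nu}) with $r=|c|/g$. Equation~(\ref{m3}) completes the proof.
\end{proof}

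The fourth lemma reduces a general channel to balanced dephasing. In King's decomposition \cite{King02}, the balance condition is linear, so the admissible axes form a great circle. Our condition is nonlinear, and we need the following version.

\begin{lemma}\label{decomp}
Let $\mathcal B$ be a subset of the unit sphere that meets every great circle. Every unital qubit channel of contraction $\eta$ is a convex combination of channels $\Ad_U\circ\Psi_{\bm b}$, with $U$ unitary and $\bm b\in\mathcal B$.
\end{lemma}

\begin{proof}
Keep $\epsilon=(1-\eta)/2\in[0,1/2]$ fixed, and let $\mathcal C_{\mathcal B}$ be the convex cone generated by the channels $\Ad_U\circ\Psi_{\bm b}$ with $\bm b\in\mathcal B$. A trace-preserving member of this cone is a convex combination of them. The intersection of the cones $\mathcal C_{\mathcal B}$ over all admissible $\mathcal B$ is convex. It is also invariant under composition with unitary channels on either side, since a rotated admissible set is admissible. We show that the given channel lies in this intersection.

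We use the following \emph{pairing rule}. Suppose that $U$ and $V$ are unitary and that $U^\dagger V$ is a multiple of $\bm b\cdot\bm\sigma$ with $\bm b\in\mathcal B$. If $a,a'\ge0$ and $\min\{a,a'\}\ge\epsilon(a+a')$, then $a\Ad_U+a'\Ad_V\in\mathcal C_{\mathcal B}$. Indeed, $(a,a')$ is a nonnegative combination of $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$, and these two pairs give $\Ad_U\circ\Psi_{\bm b}$ and $\Ad_V\circ\Psi_{\bm b}$.

By Lemma~\ref{normal}, we may take the channel to be $\sum_km_k\Ad_{\sigma_k}$ with $m_0\ge m_1\ge m_2\ge m_3$. Its contraction is $m_0+m_1-m_2-m_3$, so $m_2+m_3=\epsilon$. With $t=m_2$, the vector $m$ is a convex combination of
\[
(1-\epsilon-t,\;t,\;t,\;\epsilon-t)
\]
and the same vector with its first two entries exchanged. Moreover, $\epsilon/2\le t\le\min\{\epsilon,(1-\epsilon)/2\}$. The displayed vector is affine in $t$, so it suffices to treat the endpoints of this interval.

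\textit{Case 1: $t=\epsilon/2$ or $t=(1-\epsilon)/2$.} After a permutation, the weights are $(a,t,t,t)$ with $\{a+t,2t\}=\{\epsilon,1-\epsilon\}$. This channel has the same form in every orthonormal frame of $\mathbb R^3$. Choose the first axis in $\mathcal B$, and then the second axis in $\mathcal B$ on the great circle orthogonal to the first. Writing $a_0=a$ and $a_3=t$, the channel equals
\[
\sum_{j\in\{0,3\}}\;\sum_{k\in\{1,2\}}\frac{a_j}{2(a+t)}\left[(a+t)\Ad_{\sigma_j}+2t\Ad_{\sigma_k}\right].
\]
Each product $\sigma_j\sigma_k$ here is a multiple of $\sigma_1$ or $\sigma_2$, so the pairing rule applies to every bracket.

\textit{Case 2: $t=\epsilon\le1/3$.} The channel is $(1-2\epsilon)\id+\epsilon\Ad_{\sigma_1}+\epsilon\Ad_{\sigma_2}$. Its form is unchanged by rotations about the third axis, so we may assume that the first axis lies in $\mathcal B$. Let $V_\phi=e^{i\phi\sigma_1}$. The axis of $V_\phi^\dagger\sigma_2=\sigma_2\cos\phi+\sigma_3\sin\phi$ runs over a great circle, and we fix $\phi$ so that it lies in $\mathcal B$. Put $\delta=\epsilon^2/(1-\epsilon)$. Then $\delta=\epsilon(\delta+\epsilon)\le\epsilon$, so the pairing rule applies to $\delta\Ad_{V_\phi}+\epsilon\Ad_{\sigma_2}$.

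What remains of the channel is $(1-2\epsilon)\Ad_{V_0}+\epsilon\Ad_{V_{\pi/2}}-\delta\Ad_{V_\phi}$. The map $\Ad_{V_\chi}$ depends linearly on the matrix $\bm e_\chi\bm e_\chi^{\rm T}$, where $\bm e_\chi=(\cos\chi,\sin\chi)^{\rm T}$. The remainder therefore corresponds to the real symmetric matrix
\[
Q=\operatorname{diag}(1-2\epsilon,\epsilon)-\delta\,\bm e_\phi\bm e_\phi^{\rm T}.
\]
We have $\Tr Q=(1-2\epsilon)/(1-\epsilon)$. Since $\epsilon\le1/3$, both eigenvalues $a,a'$ of $Q$ are at least $\epsilon-\delta=\epsilon\Tr Q$. Diagonalizing $Q$ writes the remainder as $a\Ad_{V_\chi}+a'\Ad_{V_{\chi+\pi/2}}$ for some $\chi$. As $V_\chi^\dagger V_{\chi+\pi/2}=i\sigma_1$, the pairing rule applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mult}]
The case $\Omega=0$ is trivial, so we normalize $\|\Omega\|_{u\to v}=1$. First let $1<u\le v<2$, and fix $Y\succeq0$. The function $\bm b\mapsto\|Y_{\bm b}\|_u-\|Y_{-\bm b}\|_u$ is continuous and odd, so it has a zero on every great circle. Apply Lemma~\ref{decomp} with $\mathcal B$ equal to the set of balanced vectors. The triangle inequality, unitary invariance and Lemma~\ref{dephase} give
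\[
\|(\Phi\otimes\Omega)(Y)\|_v\le\nu_{u,v}(\eta)\|Y\|_u .
\]
This proves Eq.~(\ref{multeq}) for these exponents. In finite dimensions the norms are continuous in $(1/u,1/v)$, so it holds for all $1\le u\le v\le2$.

For $2\le u\le v\le\infty$, let $u'$ and $v'$ be the conjugate exponents, so that $1\le v'\le u'\le2$. Every completely positive map satisfies $\|\Omega\|_{u\to v}=\|\Omega^\dagger\|_{v'\to u'}$, and $\Phi^\dagger$ is again a unital qubit channel. This range therefore follows from the previous one. The remaining range, $u\le2\le v$, is Lemma~\ref{king}.
\end{proof}

\section{Proof of Theorem~\ref{idle}}

For $0<r<1$ and $1<u<\infty$, define
\[
\kappa_u(r)=r\tanh\big((u-1)\artanh r\big).
\]
We first show that an interior critical point of the one-qubit problem (\ref{nu}) is a global maximum.

\begin{lemma}\label{twopoint}
Let $1<u,v<\infty$, $0<\eta\le1$ and $0<r_*<1$. If $\kappa_v(\eta r_*)=\kappa_u(r_*)$, then $\nu_{u,v}(\eta)=\|\tau_{\eta r_*}\|_v/\|\tau_{r_*}\|_u$.
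\end{lemma}

\begin{proof}
Differentiation gives
\[
r\frac{d}{dr}\ln\|\tau_r\|_u=r\,\frac{(1+r)^{u-1}-(1-r)^{u-1}}{(1+r)^u+(1-r)^u}=\frac{\kappa_u(r)}{1+\kappa_u(r)} .
\]
Hence the derivative of $\|\tau_{\eta r}\|_v/\|\tau_r\|_u$ has the sign of $\kappa_v(\eta r)-\kappa_u(r)$. Put $r=\tanh a$ and $\psi(a)=\artanh(\eta\tanh a)$. Then
\[
\kappa_v(\eta r)-\kappa_u(r)=r\left[\tanh\psi\big((v-1)\psi(a)\big)-\tanh\big((u-1)a\big)\right],
\]
which has the sign of
\[
\Gamma(a)=\psi\big((v-1)\psi(a)\big)-(u-1)a .
\]
Since $\psi'(a)=\eta/[1+(1-\eta^2)\sinh^2a]$, the function $\psi$ is increasing and concave on $[0,\infty)$. So $\Gamma$ is concave there. It vanishes at $0$ and at $a_*=\artanh r_*$. It is therefore nonnegative on $[0,a_*]$ and nonpositive on $[a_*,\infty)$, and the ratio is maximal at $r_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{idle}]
We may assume $0<r<1$, $1<\alpha<\infty$ and $\eta_l>0$ for all $l$. The other cases follow by continuity, since the hypothesis on $\mathcal N_l$ remains true when $\eta_l$ is increased.

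Put $r_l=r\eta_1\cdots\eta_l$ for $0\le l\le L$, and let $\kappa=\kappa_\alpha(r_L)$. Then $0<\kappa<r_L\le r_l<1$, so we can define
\[
u_l=1+\frac{\artanh(\kappa/r_l)}{\artanh r_l}.
\]
Because $r_l$ is nonincreasing, $1<u_0\le u_1\le\dots\le u_L=\alpha$. By construction, $\kappa_{u_l}(r_l)=\kappa$ for every $l$. Lemma~\ref{twopoint} thus gives
\[
\nu_{u_{l-1},u_l}(\eta_l)=\frac{\|\tau_{r_l}\|_{u_l}}{\|\tau_{r_{l-1}}\|_{u_{l-1}}}.
\]
The function $\nu_{u,v}$ is nondecreasing. Applying Theorem~\ref{mult} to one qubit at a time, we get $\|\mathcal N_l\|_{u_{l-1}\to u_l}\le\nu_{u_{l-1},u_l}(\eta_l)^N$.

Let $\rho_0=\tau_r^{\otimes N}$ and $\rho_l=\mathcal N_l(\mathcal U_l(\rho_{l-1}))$. A unital channel does not increase any Schatten norm of a state. Therefore
\[
\frac{\|\rho_l\|_{u_l}}{\|\tau_{r_l}\|_{u_l}^N}\le\frac{\|\rho_{l-1}\|_{u_{l-1}}}{\|\tau_{r_{l-1}}\|_{u_{l-1}}^N}.
\]
This ratio equals $1$ at $l=0$, so it is at most $1$ at $l=L$. This is Eq.~(\ref{idleeq}).

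For equality, let $\mathcal U_l$ rotate the Bloch vector of each qubit onto a top right singular vector of the noise that acts on it next. The state then remains a product, and after layer $l$ every Bloch vector has length $r_l$.
\end{proof}

\section{Proof of Theorem~\ref{kernelth}}

\begin{proof}
(i) Theorem~\ref{idle}, with $r=1$, $\alpha=2$ and $\eta_l=1-\tilde p$, gives $\Tr\tilde\rho(\x)^2\le(1-p/2)^N$. Equivalently, $\|\tilde\rho(\x)-I/D\|_2^2\le s$. Since
\[
\Kt(\x,\x')-\frac1D=\Tr\left[\left(\tilde\rho(\x)-\frac ID\right)\left(\tilde\rho(\x')-\frac ID\right)\right],
\]
the claim follows from the Cauchy--Schwarz inequality.

(ii) Let $\widetilde K$ be the Gram matrix, let $\bm y$ be the label vector, and put $\bm e=\lambda(\widetilde K+\lambda I)^{-1}\bm y$. The unclipped predictor in Eq.~(\ref{krr}) satisfies
\begin{equation}\label{residual}
f(\x)=\frac1\lambda\sum_i\Kt(\x,\x_i)e_i,\qquad e_i=y_i-f(\x_i).
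\end{equation}
As $\widetilde K\succeq0$, we have $\sum_ie_i^2\le\sum_iy_i^2\le n$, and so $\sum_i|e_i|\le n$. Write $f(\x)=f_0+f_1(\x)$, where $f_0=\sum_ie_i/(D\lambda)$. Part (i) gives $|f_1(\x)|\le z$ for every $\x$. Summing the second identity in Eq.~(\ref{residual}) over $i$ gives
\[
(D\lambda+n)f_0=\sum_iy_i-\sum_if_1(\x_i).
\]
Thus $|f_0-\bar h|\le z$, and $|f(\x)-\bar h|\le2z$. Clipping to $[-1,1]$ is $1$-Lipschitz and fixes $\bar h$, so the same bound holds for $\tilde h$.

(iii) Let the first layer give each qubit a Bloch vector equal to $\x$ times a top right singular vector of its first noise channel. Let the later layers be the aligning rotations from the proof of Theorem~\ref{idle}. The same rotations serve both inputs. On each qubit, the two inputs end with opposite Bloch vectors of length $\sqrt{1-p}$. Hence
\begin{equation}\label{ab}
\Kt(\x,\x)=a:=\left(1-\frac p2\right)^N=\frac1D+s,\qquad
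\Kt(\x,-\x)=b:=\left(\frac p2\right)^N\le\frac1D .
\end{equation}

Let $n_\pm$ count the training inputs equal to $\pm1$, and put $t_\pm=n_\pm/\lambda$. By Hoeffding's inequality, both $n_+$ and $n_-$ are at least $n/4$ with probability at least $1-2e^{-n/8}$. Assume that this event occurs. Put $d_+=1-f(1)$ and $d_-=1+f(-1)$. Equation~(\ref{residual}) becomes
\[
f(1)=at_+d_+-bt_-d_-,\qquad f(-1)=bt_+d_+-at_-d_- .
\]
Solving for $d_\pm$ gives
\[
d_\pm=\frac{1+(a+b)t_\mp}{(1+at_+)(1+at_-)-b^2t_+t_-}>0 .
\]
Let $\gamma=[f(1)-f(-1)]/2=1-(d_++d_-)/2$. Since $a-b\ge s$,
\[
\gamma=\frac{a-b}2(t_+d_++t_-d_-)\ge\frac z4(1-\gamma),
\]
so $\gamma\ge z/(4+z)$. In particular, $-1<f(-1)\le f(1)<1$, and no clipping occurs. The triangle inequality gives $\mathbb E_{\mathcal D}|\tilde h(\x)-\bar h|\ge\gamma$. Finally, $\mathbb E_{\mathcal D}|\tilde h(\x)-y|=(d_++d_-)/2=1-\gamma$.
\end{proof}

\section{Proof of Corollary~\ref{depth}}

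\begin{proof}
With $\xi=\beta^{-L}$, we have $z=n[(1+\xi)^N-1]/(\lambda D)$. This is a convex function of $\xi\ge0$ that vanishes at $0$ and equals $1$ at $\xi_c=\beta^{-L_c}$. Hence $z\le\xi/\xi_c$ for $\xi\le\xi_c$, and $z\ge\xi/\xi_c$ for $\xi\ge\xi_c$. Both bounds now follow from Theorem~\ref{kernelth}.

For the asymptotics, recall that $\xi_c=(1+\lambda D/n)^{1/N}-1$. If $n=e^{o(N)}$, then $\xi_c\to1$. If $n=q^N$, then $\xi_c\to2/q-1$ for $1<q<2$, while $\xi_c\sim\ln(1+\lambda)/N$ for $q=2$, and $\xi_c\sim\lambda(2/q)^N/N$ for $q>2$. Taking $-\log_\beta$ gives Table~\ref{phase}.
\end{proof}

\section{Proof of Theorem~\ref{shots}}

\begin{proof}
The Bhattacharyya coefficient of two distributions $P$ and $Q$ is $\sum_k\sqrt{P(k)Q(k)}$. For Bernoulli distributions with means $a$ and $b$, it equals
\[
\mathrm{BC}(a,b)=1-\tfrac12\left(\sqrt a-\sqrt b\right)^2-\tfrac12\left(\sqrt{1-a}-\sqrt{1-b}\right)^2 .
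\]
We have $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$, and $1-1/D\ge1/D$. Theorem~\ref{kernelth}(i) therefore gives $\mathrm{BC}(\Kt(\x,\x'),1/D)\ge1-\zeta$ for every pair of inputs.

Fix the internal randomness of the algorithm, so that each queried pair is determined by the earlier outcomes. Summing over the outcomes from the last to the first shows that the two distributions of transcripts have Bhattacharyya coefficient at least $(1-\zeta)^M$. Their total variation distance is then at most $\sqrt{1-(1-\zeta)^{2M}}\le\sqrt{2M\zeta}$. The same bound holds for the output, and it is preserved by averaging over the internal randomness.

For the converse, take $M$ shots between the test input and the labeled input. Their mean is $a$ if the labels agree and $b$ otherwise, with $a$ and $b$ as in Eq.~(\ref{ab}). The two cases are equally likely, and
\[
\left(\sqrt a-\sqrt b\right)^2\ge\left(\sqrt{s+1/D}-\sqrt{1/D}\right)^2\ge\frac{s^2}{4(s+1/D)}\ge\frac\zeta8 .
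\]
The maximum-likelihood test therefore errs with probability at most $\frac12\mathrm{BC}(a,b)^M\le\frac12e^{-M\zeta/16}$.
\end{proof}

\end{document}
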